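\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{One Curve or Two: Exactly Fair Exposure in Sequential Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exactly Fair Exposure in Sequential Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
Tang and Yuan showed that a lottery over sets of bounded size can meet modular group quotas exactly while keeping a $1-1/e$ fraction of the optimal monotone submodular utility. For lotteries over rankings, their method meets quotas only up to a factor of $1-1/e$. We ask whether modular quotas can be met exactly for rankings too. The answer depends on how many position-discount curves are used to measure exposure. With one curve, we give a polynomial-time $(1-1/e-\epsilon)$-approximation that satisfies any system of linear constraints on expected exposures exactly. With two curves, no constant ratio is possible in the value oracle model, even for two quotas, and the optimal ratio in quasi-polynomial time is $\Theta(\log\log n/\log n)$. The obstacle is exactness itself: if lower quotas may be missed by an arbitrarily small constant fraction, then $1-1/e-\epsilon$ is achievable with any number of curves.
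\end{abstract}

\section{Introduction}
A ranked list serves two populations. Users read a prefix of the list and gain from its variety. Items, such as products or job candidates, gain from exposure, which falls with position. Every single ranking must put some item first, so fairness to the items is commonly imposed on the expected exposures of a random ranking \cite{SJ}.

Tang and Yuan \cite{TY} gave a general framework for such lotteries, and two of their results are our starting point. For sets of bounded size and \emph{modular} group utilities, they obtain the ratio $1-1/e$ with no violation of the quotas. For rankings, where each utility is a sum of monotone submodular functions of the prefixes, they obtain the same ratio but guarantee each group only $1-1/e$ of its quota. Exposure is the modular case of the ranking model. \emph{Do the two results combine, so that exposure quotas can be met exactly at no cost in the ratio?}

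We show that they do when all quotas discount positions in the same way, and that they need not otherwise. The problem, \textbf{P.0}, is defined in Section~\ref{sec:prelim}. Our contributions are as follows.
\begin{itemize}
\item With one discount curve, \textbf{P.0} has a polynomial-time $(1-1/e-\epsilon)$-approximation that meets all exposure constraints exactly (Theorem~\ref{thm:one}). The constant $1-1/e$ is optimal. The constraints may include lower quotas, upper quotas and parity, for any number of overlapping groups.
\item With two curves, no algorithm making quasi-polynomially many value queries has a ratio better than $O(\log\log n/\log n)$, even with just two quotas (Theorem~\ref{thm:two}). No complexity assumption is needed.
\item With any number of curves, lower quotas can be met up to a factor of $1-\epsilon$ at ratio $1-1/e-\epsilon$ (Theorem~\ref{thm:slack}). For modular utilities this improves on the factor $1-1/e$ of \cite{TY}.
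\item Adapting known techniques, we match the hardness bound in quasi-polynomial time for arbitrary modular constraints (Theorem~\ref{thm:quasi}).
\end{itemize}

\paragraph{Additional Related Work.}
Asadpour et al.\ \cite{ANSS} introduced sequential submodular maximization and the lifting to item--position pairs that we use. Singh and Joachims \cite{SJ} meet exposure constraints exactly for a linear objective, and Kletti et al.\ \cite{KRL} realize a prescribed exposure vector with at most $n$ rankings. Wang and Joachims \cite{WJ} first fix the position marginals and then seek a diverse decomposition of them, under a different measure of diversity. We know of no earlier constant ratio for a sequential submodular objective under exact exposure constraints.

Chekuri et al.\ \cite{CRSVZ} recently showed that submodular maximization over bipartite perfect matchings is equivalent to submodular orienteering up to constant factors. They obtain the ratio $\Omega(1/\log n)$ in quasi-polynomial time, and $1/2-\epsilon$ with a nearly perfect matching. They rule out $\omega(\log\log n/\log n)$ under complexity assumptions that include the projection games conjecture. Rohwedder \cite{Roh} obtains $2^{-O(\sqrt{\log n\log\log n})}$ in polynomial time. Our results show that two curves already produce this kind of difficulty and that one curve never does.

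We borrow continuous greedy \cite{CCPV}, the guessing of a linear term \cite{SVW}, sampling followed by rejection \cite{CVZ}, Smith's backward scheduling rule \cite{Smith}, and dynamic programming over sets close to an initial segment, as in \cite{Balas}. The main new ingredients are a relaxation that cuts a ranking at its almost sorted prefixes and a rounding of it that loses nothing in the linear term. The hard instances nest the hiding argument of \cite{FMV,Von} in a recursion modeled on group Steiner tree gap instances \cite{HKKSW}. We then draw them in the plane so that two curves suffice.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
Let $V=[n]$ be the items. A ranking is a bijection $\pi:V\to[n]$, where $\pi(i)$ is the position of $i$. Its prefixes are $\pi_{[l]}=\{i:\pi(i)\le l\}$, and $\cF$ is the set of all rankings. For a set function $h$, write $h(T\mid S)=h(S\cup T)-h(S)$.

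A function $\varphi(\pi)=\sum_{l\in[n]}h_l(\pi_{[l]})$ is \emph{sequential submodular} if every $h_l$ is non-negative, monotone and submodular. A function $g(\pi)=\sum_i u(i,\pi(i))$ is \emph{modular}. It is \emph{monotone} if $u(i,j)$ is non-negative and non-increasing in $j$. Monotone modular functions are exactly the sequential submodular functions with additive $h_l$.

A \emph{curve} is a vector $v_1\ge\dots\ge v_n\ge0$, such as $v_j=1/j$. The \emph{exposure} of item $i$ is $v_{\pi(i)}$. A modular function \emph{follows} $v$ if it equals $\sum_i w_iv_{\pi(i)}$ for some weights $w_i$ of arbitrary sign.

We are given a sequential submodular objective $f_0$ and modular functions $g_1,\dots,g_m$. To include the ranking model of \cite{TY}, we also allow $m'\ge0$ user groups with sequential submodular utilities $f_1,\dots,f_{m'}$.

\begin{center}
\fbox{\begin{minipage}{0.72\textwidth}\small
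\textbf{P.0}\quad $\max_{x\in[0,1]^{\cF}}\sum_{\pi\in\cF}x_\pi f_0(\pi)$\\
\textbf{subject to:}
\[\begin{cases}
\sum_{\pi}x_\pi g_t(\pi)\ge\alpha_t, & \forall t\in[m],\\
\sum_{\pi}x_\pi f_k(\pi)\ge\beta_k, & \forall k\in[m'],\\
\sum_{\pi}x_\pi=1.
\end{cases}\]
\end{minipage}}
\end{center}

We assume that \textbf{P.0} is feasible and call its value $OPT$. A lottery is a \emph{$(\rho,\mu)$-approximation} if
\[\E f_0\ge\rho\,OPT,\qquad \E f_k\ge\rho\beta_k\ \ (k\in[m']),\qquad \E g_t\ge\mu\alpha_t\ \ (t\in[m]).\]
Thus $\mu=1$ means that every modular constraint holds exactly. We consider $\mu<1$ only when all $g_t$ are monotone.

Submodular functions are given by value oracles. All data and oracle answers are rational, with bit length bounded by the input size. Our algorithms are randomized, list the lottery explicitly, and succeed with probability at least $2/3$. ``With high probability'' means that the failure probability can be made $2^{-s}$ at a cost polynomial in $s$.

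\section{Approximation Algorithm for \textbf{P.0}}\label{sec:alg}
As in \cite{TY}, the lottery is assembled from solutions to a problem without quotas.

\begin{definition}[FairMax]
The input of \textsc{FairMax} is a sequential submodular $\varphi$ whose functions $h_l$ take values in $[0,1]$, a non-negative combination $\ell$ of $g_1,\dots,g_m$, and $\gamma\in(0,1)$. Let $\ell^*=\max_\pi\ell(\pi)$. A \emph{$(\rho,\mu)$-solution} is an efficiently samplable random ranking $\pi$ such that
\[\E[\varphi(\pi)+\ell(\pi)]\ge\rho\varphi(O)+\mu\ell(O)-\gamma\]
for every ranking $O$ with $\ell(O)\ge\ell^*-n$.
\end{definition}

Our main theorem is the following.

\begin{theorem}\label{thm:one}
Suppose that $g_1,\dots,g_m$ follow a common curve. For every $\epsilon\in(0,1/2)$, there is a $(1-1/e-\epsilon,1)$-approximation algorithm for \textbf{P.0}. Its running time is $n^{O(\epsilon^{-3}\log(1/\epsilon))}$ times a polynomial in the input size.
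\end{theorem}

The constant $1-1/e$ cannot be improved, because an objective depending on one prefix already expresses maximization under a cardinality constraint \cite{NW}.

We use three lemmas of a standard kind, proved in Section~\ref{app:tools}. The first is the reduction of \cite{TY} (see also \cite{CV}), adapted to a randomized subroutine with additive error.

\begin{lemma}\label{lem:red}
Suppose that an algorithm finds a $(\rho,\mu)$-solution of \textsc{FairMax} with probability at least $1/2$. Then a $((1-\delta)^2\rho,\mu)$-approximation for \textbf{P.0} can be computed by calling it with $\gamma=\delta\rho/4$. The number of calls and the remaining work are polynomial in the input size and $1/(\delta\rho)$.
\end{lemma}

\begin{lemma}\label{lem:cg}
Let a finite set be partitioned into at most $n$ classes, and let $\psi$ be a monotone submodular function on it with values in $[0,n]$. Let $P$ be a non-empty polytope, given by inequalities, of non-negative vectors that sum to one on each class. For $X\in P$, let $G(X)=\E\psi(R)$, where $R$ contains one element of each class, drawn independently according to $X$. In time polynomial in the input size and $1/\eta$, one can find $X\in P$ such that, with high probability, $G(X)\ge(1-1/e)\psi(O)-\eta$ for every set $O$ with $\mathbf 1_O\in P$.
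\end{lemma}

\begin{lemma}\label{lem:thin}
Let $h$ be monotone submodular, $A$ a fixed set and $A'$ a random subset of $A$. Let $e_1,\dots,e_s$ be random elements and $I\subseteq[s]$ a random set with $\Pr[k\in I\mid e_k,\dots,e_s]\ge\kappa$ for all $k$. Then
\[\E h(\{e_k:k\in I\}\mid A')\ge\kappa\,\E h(\{e_1,\dots,e_s\}\mid A).\]
\end{lemma}

Fix $\delta\in(0,1/2)$ and put
\[K=\lceil8\delta^{-2}\ln(16/\delta^3)\rceil,\qquad L=\lceil2K/\delta\rceil.\]
If $U$ is a sum of independent Bernoulli variables with $\E U\le(1-\delta/2)k$, then the Chernoff bound and the choice of $K$ give
\begin{equation}\label{eq:tail}
\Pr[U\ge k]\le e^{-\delta^2k/8},\qquad \sum_{k\ge K}e^{-\delta^2k/8}\le\delta.
\end{equation}

\paragraph{Rewriting the modular term.}
Since there is one curve, $\ell(\pi)=\sum_iz_iv_{\pi(i)}$ for some $z$. Rename the items so that $z_1\ge\dots\ge z_n$. For a doubly stochastic matrix $X$, with items as rows and positions as columns, let
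\[\ell(X)=\sum_{i,j}z_iv_jX_{ij},\qquad M_X(a,l)=\sum_{i>a}\sum_{j\le l}X_{ij}.\]
For a ranking this reads $M_\pi(a,l)=|\pi_{[l]}\setminus[a]|$. Substituting $z_i=z_1-\sum_{a<i}(z_a-z_{a+1})$ and $v_j=v_n+\sum_{j\le l<n}(v_l-v_{l+1})$ gives
\begin{equation}\label{eq:abel}
\ell(X)=\text{const}-\sum_{a,l\in[n-1]}(z_a-z_{a+1})(v_l-v_{l+1})M_X(a,l).
\end{equation}
All the products are non-negative. So a rounding of $X$ loses nothing in $\ell$ if $\E M_\pi\le M_X$ entry by entry. This is the only use of the common curve.

The number $M_\pi(l,l)$ measures how far $\pi_{[l]}$ is from the sorted prefix $[l]$. Where it is small we will enumerate the prefix. Where it is large, concentration will control the rounding.

\paragraph{Finding a fractional solution.}
Call a set $A\subseteq V$ \emph{narrow} if at most $K$ of its items are larger than $|A|$. Such a set is determined by its size $p$ and by $A\setminus[p]$ and $[p]\setminus A$. Hence there are $n^{O(K)}$ narrow sets, including $\emptyset$ and $V$.

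A \emph{segment} is a triple $(A,B,\theta)$. Here $A\subsetneq B$ are narrow sets, whose sizes we always denote by $p$ and $q$. The map $\theta$ \emph{pins} the $\min\{L,q-p\}$ largest items of $B\setminus A$ to distinct positions in $(p,q]$. The segment has the following polytope.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}\small
$P(A,B,\theta)$: doubly stochastic matrices $X$ on $(B\setminus A)\times(p,q]$\\
\textbf{subject to:}
\[\begin{cases}
X_{i,\theta(i)}=1, & \text{for all pinned } i,\\
|A\setminus[l]|+\sum_{i>l}\sum_{j\le l}X_{ij}\ge K, & \text{for } p<l<q.
\end{cases}\]
\end{minipage}}
\end{center}

For $R\subseteq(B\setminus A)\times(p,q]$, define the monotone submodular function
\begin{equation}\label{eq:psi}
\psi_{A,B}(R)=\sum_{p<l\le q}h_l\bigl(A\cup\{i:(i,j)\in R\text{ for some }j\le l\}\bigr).
\end{equation}
Let $G$ be its extension from Lemma~\ref{lem:cg}, with the columns as classes.

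Put $\eta=\gamma/(4n)$. We build an acyclic graph on the narrow sets. For each segment, let $\lambda$ be the largest contribution to $\ell$ of an arrangement of $B\setminus A$ in $(p,q]$. For each $k=0,\dots,\lceil n/\eta\rceil$, add the constraint $\ell(X)\ge\lambda-k\eta$ to the polytope and, if it is non-empty, apply Lemma~\ref{lem:cg}. The resulting $X$ defines an arc from $A$ to $B$ of weight $(1-\delta)^3G(X)+\ell(X)$, which we estimate within $\eta$ by sampling.

Take a heaviest path from $\emptyset$ to $V$. Its matrices are the blocks of one doubly stochastic matrix, which we call $X$ from now on. Write $G(X)$ for the sum of their $G$-values. We claim that, with high probability, every $O$ with $\ell(O)\ge\ell^*-n$ satisfies
\begin{equation}\label{eq:frac}
(1-\delta)^3G(X)+\ell(X)\ge(1-\delta)^3(1-1/e)\varphi(O)+\ell(O)-\gamma.
\end{equation}
To see this, cut $O$ at all its narrow prefixes and pin items where $O$ puts them. Each piece lies in its polytope, because its interior prefixes are not narrow. The values (\ref{eq:psi}) of the pieces sum to $\varphi(O)$. Each piece contributes at least $\lambda-n$ to $\ell$, since otherwise rearranging it would give a ranking above $\ell^*$. So some threshold lies at most $\eta$ below its contribution. A path has at most $n$ arcs. The thresholds, Lemma~\ref{lem:cg}, and the estimates on each of the two paths therefore cost at most $4n\eta=\gamma$ in total.

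\paragraph{Turning deadlines into a ranking.}
The rounding will give each item a deadline $d_i\in[n]\cup\{\infty\}$. Write $N(a,l)=|\{i>a:d_i\le l\}|$.

\begin{lemma}\label{lem:dead}
If $N(0,l)\le l$ for all $l$, one can efficiently find a ranking $\pi$ with $\pi(i)\le d_i$ for all $i$ such that, for all $a$ and $l$,
\[M_\pi(a,l)\le\max\Bigl\{l-a,\ \max_{l\le l'\le n}\bigl(N(a,l')-(l'-l)\bigr)\Bigr\}.\]
\end{lemma}
\begin{proof}
For $j=n,\dots,1$, put in position $j$ the largest unplaced item whose deadline is at least $j$. One exists, since $j$ items are unplaced and at most $j-1$ have an earlier deadline.

Fix $a$ and $l$. If all positions after $l$ hold items larger than $a$, then $M_\pi(a,l)=l-a$. Otherwise let $l'+1$ be the first position after $l$ that holds an item of $[a]$. Every item of $\pi_{[l']}\setminus[a]$ was passed over for this position, so its deadline is at most $l'$. Hence $M_\pi(a,l)=M_\pi(a,l')-(l'-l)\le N(a,l')-(l'-l)$. \qed
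\end{proof}

\paragraph{Rounding without loss in the modular term.}
All random choices below are independent.
\begin{enumerate}
\item Each item is \emph{protected} with probability $1-\delta$. Each position $j$ is \emph{active} with probability $1-\delta$, and draws an item $i_j$ from column $j$ of $X$.
\item In a segment $(A,B,\theta)$ of the path, for $p\le l\le q$, let $U(a,l)$ be the number of protected items in $A\setminus[a]$ plus the number of active positions $j\in(p,l]$ with $i_j>a$. A position $j\in(p,q]$ is \emph{accepted} if it is active and
\begin{equation}\label{eq:test}
U(a,j-1)<\bigl\lfloor\max\{K,M_X(a,j-1)\}\bigr\rfloor\qquad\text{for all }a\in[n].
\end{equation}
\item Unprotected items get deadline $\infty$. A protected item of $B\setminus A$ gets as deadline the first accepted position that drew it, or $q$ if there is none.
\item Return the ranking of Lemma~\ref{lem:dead}.
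\end{enumerate}

\begin{lemma}\label{lem:round}
The procedure is well defined. It satisfies $\E M_\pi(a,l)\le M_X(a,l)$ for all $a,l\in[n]$, and $\E\varphi(\pi)\ge(1-\delta)^3G(X)$.
\end{lemma}
\begin{proof}
A position strictly inside a segment is the deadline of at most one item, and at most $q-p$ deadlines lie in $(p,q]$. So if $b$ is $0$ or the end of a segment, at most $l'-b$ deadlines lie in $(b,l']$, for every $l'\ge b$. Taking $b=0$ shows that Lemma~\ref{lem:dead} applies. Note also that $U(a,l)$ is a sum of independent Bernoulli variables with mean $(1-\delta)M_X(a,l)$.

\emph{The bound on $M_\pi$.} Fix $a$, and fix $l$ in the segment $(p,q]$. By the counts above, the terms of Lemma~\ref{lem:dead} with $l'<q$ are at most the term $l'=l$. Those with $l'\ge q$ are at most the term $l'=q$. Thus
\[M_\pi(a,l)\le\max\{l-a,\ N(a,l),\ W\},\qquad W=N(a,q)-(q-l).\]
Since $X$ is doubly stochastic and $N(a,q)\le|B\setminus[a]|=M_X(a,q)$, both $l-a$ and $W$ are always at most $M_X(a,l)$. This settles $l=q$. For $l<q$ there are three cases.

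\emph{Case 1: $a\le l$.} The polytope gives $M_X(a,l)\ge M_X(l,l)\ge K$. If no position in $(p,l]$ is accepted, then $N(a,l)\le|A\setminus[a]|\le M_X(a,l)$. Otherwise let $j$ be the last accepted one. By (\ref{eq:test}),
\[N(a,l)\le U(a,j-1)+1\le\max\{K,M_X(a,j-1)\}\le M_X(a,l).\]

\emph{Case 2: $a>l$, and at most $L$ items of $B\setminus A$ exceed $a$.} All these items are pinned. A pinned item $i$ can be drawn only by position $\theta(i)$, so $d_i\ge\theta(i)$. Hence again $N(a,l)\le M_X(a,l)$.

\emph{Case 3: $a>l$, and more than $L$ items of $B\setminus A$ exceed $a$.} Let $Z$ be the number of unprotected items in $B\setminus[a]$. Then $\E Z\ge2K$, so the Chernoff bound gives $\Pr[Z<K]\le e^{-K/4}\le\delta$. Since $B$ is narrow and $a>l$, we have $|B\setminus[a]|\le K+(q-l)$, and hence $W\le K-Z$. So $W$ is positive with probability at most $\delta$. As $l-a<0$ and $N(a,l)\le U(a,l)$,
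\[\E M_\pi(a,l)\le\E U(a,l)+\E\max\{W,0\}\le(1-\delta)M_X(a,l)+\delta M_X(a,l).\]

\emph{The bound on $\varphi$.} Fix a position $j$ and group the indices $a$ by the value $k\ge K$ of the right side of (\ref{eq:test}). Since $U(a,j-1)$ is non-increasing in $a$, only the smallest $a$ in each group needs checking. For this $a$,
\[\E U(a,j-1)\le(1-\delta)(k+1)\le(1-\delta/2)k,\]
because $K\ge2/\delta$. By (\ref{eq:tail}), the test (\ref{eq:test}) fails with probability at most $\delta$.

Call $j\in(p,q]$ \emph{good} if it is accepted and $i_j$ is protected. The test depends only on the protection of $A$ and on positions before $j$, and $i_j\notin A$. So, given $i_j,\dots,i_q$, position $j$ is good with probability at least $(1-\delta)^3$.

For $l\in(p,q]$, the prefix $\pi_{[l]}$ contains the protected part $A'$ of $A$, and it contains $i_j$ for every good $j\in(p,l]$. Lemma~\ref{lem:thin} with an empty base set, together with $h_l(\emptyset)\ge0$, gives $\E h_l(A')\ge(1-\delta)h_l(A)$. A second application gives
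\[\E h_l(\pi_{[l]})\ge(1-\delta)h_l(A)+(1-\delta)^3\,\E h_l(\{i_{p+1},\dots,i_l\}\mid A).\]
Summing over $l$ and comparing with (\ref{eq:psi}) proves the claim. \qed
\end{proof}

\paragraph{Completing the proof of Theorem~\ref{thm:one}.}
By (\ref{eq:abel}) and Lemma~\ref{lem:round}, $\E[\varphi(\pi)+\ell(\pi)]\ge(1-\delta)^3G(X)+\ell(X)$. By (\ref{eq:frac}), $\pi$ is then a $((1-\delta)^3(1-1/e),1)$-solution of \textsc{FairMax}. There are $n^{O(L)}$ segments. Lemma~\ref{lem:red} with $\delta=\epsilon/5$ gives the theorem. \qed

\section{Applications}
Fix a curve $v$, and let $\bar v_i=\E v_{\pi(i)}$ be the expected exposure of item $i$. Weights of either sign are allowed, so Theorem~\ref{thm:one} covers every feasible system of linear equations and inequalities in $\bar v$.

\subsection{Quotas and Parity for Groups of Items}
Let $V_1,\dots,V_m\subseteq V$ be groups, possibly overlapping, and write $\bar v(V_t)=\sum_{i\in V_t}\bar v_i$. The fairness notions of \cite{TY} become lower and upper bounds on $\bar v(V_t)$ and bounds on the differences $\bar v(V_t)-\bar v(V_{t'})$. Exposure in proportion to merit \cite{SJ} is also linear in $\bar v$.

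\begin{proposition}
For fixed $\epsilon>0$, any feasible combination of these constraints can be met exactly, in polynomial time, by a lottery whose sequential submodular value is at least $(1-1/e-\epsilon)OPT$.
\end{proposition}

The same lottery can also give each user group $1-1/e-\epsilon$ of its quota. Up to $\epsilon$, this retains the guarantee of \cite{TY} for users while adding exact fairness for items.

\subsection{Realizing a Prescribed Exposure Vector}
The attainable vectors $\bar v$ form the convex hull of the permutations of $v$, called the expohedron in \cite{KRL}. Lotteries that realize the same point can differ in value to users. The $n$ equations that fix $\bar v$ give the following.

\begin{proposition}
For fixed $\epsilon>0$, any rational point of the expohedron can be realized exactly, in polynomial time, by a lottery whose sequential submodular value is at least $1-1/e-\epsilon$ times that of the best lottery realizing it.
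\end{proposition}

\section{Discussion on Other Variants of Exposure}
We now drop the common curve. The proofs for this section are in the appendix.

\subsection{Two Curves}
A platform may measure exposure in two ways, for instance on a phone and on a desktop. For suitably chosen curves, this alone rules out every constant ratio.

\begin{theorem}\label{thm:two}
Fix an integer $c\ge1$. For infinitely many $n$, every $(\rho,1-n^{-4})$-approximation algorithm for \textbf{P.0} that makes at most $\exp((\ln n)^c)$ value queries has $\rho=O_c(\log\log n/\log n)$. This holds with $m'=0$ and with $f_0$ depending on one prefix, in each of the following settings:
\begin{enumerate}
\item[(a)] $m=2$, and $g_1,g_2$ follow curves $v,v'$ with non-negative weights;
\item[(b)] each item has one lower quota on its exposure under $v$ and one under $v'$.
\end{enumerate}
\end{theorem}

\subsection{Arbitrary Modular Utilities}
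A small violation of lower quotas restores the optimal ratio, even if each item has its own curve in each constraint.

\begin{theorem}\label{thm:slack}
If all $g_t$ are monotone modular, then for every fixed $\epsilon>0$ there is a polynomial-time $(1-1/e-\epsilon,1-\epsilon)$-approximation algorithm for \textbf{P.0}.
\end{theorem}

By Theorem~\ref{thm:two}, this running time cannot be made polynomial in both $n$ and $1/\epsilon$. When no violation is allowed, Theorem~\ref{thm:two} is tight.

\begin{theorem}\label{thm:quasi}
For arbitrary modular $g_t$, there is a quasi-polynomial-time $(\Omega(\log\log n/\log n),1)$-approximation algorithm for \textbf{P.0}.
\end{theorem}

\section{Conclusion}
Exact fairness of exposure costs essentially nothing in approximation ratio under one discount curve, and can cost a factor of order $\log n/\log\log n$ under two. We do not know whether Theorem~\ref{thm:one} holds with running time polynomial in $1/\epsilon$. The curves in Theorem~\ref{thm:two} are specially constructed, and it remains open which particular pairs of curves are hard.

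\section{Appendix}
\subsection{Proofs of Lemmas \ref{lem:red}, \ref{lem:cg} and \ref{lem:thin}}\label{app:tools}
\paragraph{Lemma~\ref{lem:red}.}
By our convention on $\mu$, we always have $\ell(O)\ge\mu\ell(O)$. A ranking $\pi^*$ with $\ell(\pi^*)=\ell^*$ is found by solving an assignment problem.

First take an instance of \textsc{FairMax} and let $T=\max_{O\in\cF}(\rho\varphi(O)+\mu\ell(O))$. We find a ranking with $\varphi+\ell\ge T-2\gamma$. If $T\le\ell^*$, then $\pi^*$ works. Otherwise the maximizer satisfies $\ell(O)\ge T-n>\ell^*-n$, so a $(\rho,\mu)$-solution has expected value at least $T-\gamma$. Its value never exceeds $\ell^*+n\le T+n$. By Markov's inequality, a sample reaches $T-2\gamma$ with probability at least $\gamma/(n+2\gamma)$. We repeat and keep the best ranking.

Next let $\varphi$ be any sequential submodular function, put $\rho'=(1-\delta)\rho$, and let $O$ maximize $\rho'\varphi+\mu\ell$. We find, with high probability, a ranking $\pi$ with
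\begin{equation}\label{eq:oracle}
\varphi(\pi)+\ell(\pi)\ge\rho'\varphi(O)+\mu\ell(O).
\end{equation}
If $\varphi(O)=0$, then $\pi^*$ works. Otherwise one of polynomially many powers of two, $\tau$, satisfies $\tau/2<\max_lh_l(O_{[l]})\le\tau$. Apply the previous step to $\min\{h_l,\tau\}/\tau$ and $\ell/\tau$. Truncation preserves monotone submodularity and does not change $\varphi(O)$. After rescaling, the error is $2\gamma\tau\le\delta\rho\varphi(O)$. So the best of all these candidates satisfies (\ref{eq:oracle}).

Finally, fix a target $\beta_0\le OPT$ and consider the following system in $y,z\ge0$:
\[\sum_{k=0}^{m'}y_k\bigl(f_k(\pi)-\rho'\beta_k\bigr)+\sum_{t=1}^mz_t\bigl(g_t(\pi)-\mu\alpha_t\bigr)\le-1\qquad\forall\pi\in\cF.\]
Given $y,z\ge0$, use (\ref{eq:oracle}) with $\varphi=\sum_ky_kf_k$ and $\ell=\sum_tz_tg_t$. Averaging over an optimal lottery shows that the right side of (\ref{eq:oracle}) is at least $\rho'\sum_ky_k\beta_k+\mu\sum_tz_t\alpha_t$. So the inequality of the returned ranking is violated.

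When every query is answered by a violated inequality of bounded bit length, the ellipsoid method stops after polynomially many queries, and the returned inequalities form an infeasible system \cite{GLS}. By Farkas' lemma, some lottery over the returned rankings has $\E f_k\ge\rho'\beta_k$ for $0\le k\le m'$ and $\E g_t\ge\mu\alpha_t$ for all $t$. Linear programming finds it.

The value $OPT$ has polynomial bit length. We try $\beta_0=0$ and all integer powers of $1-\delta$ in the corresponding range, abandon any run in which no violated inequality is returned, and keep the best lottery. This loses one more factor of $1-\delta$. \qed

\paragraph{Lemma~\ref{lem:cg}.}
This is the analysis of continuous greedy \cite{CCPV}. Extend $G$ to vectors with class sums at most one, by letting a class draw nothing with the remaining probability. Let $R'$ be $R$ without the draw from the class of $e$. Then $\partial_eG(X)=\E\psi(e\mid R')\ge\E\psi(e\mid R)$, so $\nabla G(X)\cdot\mathbf 1_O\ge\psi(O)-G(X)$. All second derivatives of $G$ are at most $n$ in absolute value.

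Start at $X=0$ and take $T=\lceil n^3/\eta\rceil$ steps. In each, estimate $\nabla G(X)$ within $\eta/(4n)$ per coordinate, find $Y\in P$ maximizing the estimated linear function, and add $Y/T$ to $X$. Since $\|Y\|_1\le n$, the step increases $G$ by at least $(\psi(O)-\eta-G(X))/T$. The final $X$ lies in $P$ and has $G(X)\ge(1-1/e)\psi(O)-\eta$. \qed

\paragraph{Lemma~\ref{lem:thin}.}
Add the chosen elements in decreasing order of index. Monotonicity and submodularity give
\[h(\{e_k:k\in I\}\mid A')\ge\sum_{k\in I}h(e_k\mid A\cup\{e_{k+1},\dots,e_s\}).\]
The $k$th marginal is non-negative and is determined by $e_k,\dots,e_s$. Take expectations and telescope. \qed

\subsection{Proof of Theorem \ref{thm:two}}
Let $H$ be a large integer, and put $d=H^{c+3}$ and $\eta=1/H$.

\paragraph{A network in the grid.}
We define acyclic networks $N_0,\dots,N_H$ made of directed unit edges of $\mathbb Z^2$. The network $N_k$ lies in a box with columns $-k,\dots,k+1$. Its source is the lower left corner and its sink is the upper right corner. The network $N_0$ is the edge from $(0,0)$ to $(1,0)$, and its copies are called \emph{leaves}.

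To build $N_k$, first stack two copies of $N_{k-1}$ on disjoint rows and join them in parallel. For this, add an upward path in column $-k$ between the rows of the two sources, with an edge from each end to the adjacent source. Likewise add an upward path in column $k+1$ between the rows of the two sinks, with an edge from each sink to the adjacent end. Then stack $d$ such pairs, leaving one empty row between consecutive pairs, and join them in series. The link from one pair to the next goes up one step, left along the empty row, and up one step. Thus a copy $N$ of $N_k$ has children $N^{i,b}$, for $i\in[d]$ and $b\in\{0,1\}$, and a path through $N$ crosses one child for each $i$.

The items are the $n$ edges of $N_H$. Let its rows be $0,\dots,Y-1$. Then $Y\le(3d)^H$ and $\max\{Y,(2d)^H\}\le n\le(4H+4)Y$. So $\ln n=\Theta_c(H\ln H)$ and $H=\Theta_c(\log n/\log\log n)$.

\paragraph{Positions and curves.}
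Place at each vertex as many positions as its out-degree, with one fewer at the source and one more at the sink. There are $n$ positions. Number them in decreasing lexicographic order of their locations $(a_j,b_j)$. Then
\[v_j=a_j+H,\qquad v'_j=Yv_j+b_j\]
are curves.

A \emph{path ranking} puts every edge at one of its endpoints. By counting positions at each vertex, the edges put at their heads form a unit flow from source to sink, and hence a path. Every source--sink path arises in this way. Let $l$ be the number of positions with $a_j\ge1$. In a path ranking, a leaf lies in $\pi_{[l]}$ exactly when it is on the path.

Let $(\xi_e/2,\zeta_e/2)$ be the midpoint of edge $e$, and put
\[\Delta(\pi)=\sum_e\Bigl((a_{\pi(e)}-\xi_e/2)^2+(b_{\pi(e)}-\zeta_e/2)^2-\tfrac14\Bigr).\]
Each term is a non-negative integer, and $\Delta$ vanishes exactly on path rankings. Define
\[g_1(\pi)=\sum_e(\xi_e-Y\zeta_e+2H+2Y^2)\,v_{\pi(e)},\qquad g_2(\pi)=\sum_e\zeta_e\,v'_{\pi(e)}.\]
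The weights are non-negative. Both $g_1+g_2$ and $-\Delta$ equal $\sum_e(\xi_ea_{\pi(e)}+\zeta_eb_{\pi(e)})$ up to terms that do not depend on $\pi$. So $g_1+g_2=\Gamma-\Delta$ for a constant $\Gamma$, and evaluating at a path ranking gives $\Gamma=O(n^3H)$.

\paragraph{The objective.}
For $s,s'\in[0,1]$, let
\[\Phi_0(s,s')=s+s'-\tfrac14(s+s')^2,\qquad \Phi=\Phi_0+\tfrac14\max\{|s-s'|-\eta,0\}^2.\]
Then $0\le\Phi_0\le\Phi\le s+s'-ss'\le1$. The function $\Phi$ is continuously differentiable, and $\partial_s\Phi\ge\min\{1-(s+s')/2,\,1-s'\}\ge0$, and symmetrically for $s'$. On each quadratic piece, all its second derivatives are non-positive. Also $\Phi(s,0)=\Phi(0,s)\ge(1-\eta/2)s$.

For each non-leaf copy $N$ and each $i\in[d]$, draw an independent uniform bit $\sigma_{N,i}$. For a leaf $N$, let $h_N(S)$ indicate whether it belongs to $S$. Otherwise let
\[h_N(S)=\Phi\Bigl(\frac1d\sum_ih_{N^{i,\sigma_{N,i}}}(S),\ \frac1d\sum_ih_{N^{i,1-\sigma_{N,i}}}(S)\Bigr).\]
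By induction, each $h_N$ is monotone submodular. Indeed, an edge affects at most one argument of $\Phi$. As $S$ grows, its increment to that argument does not grow, and neither does the non-negative derivative of $\Phi$ that is integrated over this increment.

Let $h^\sigma$ be the function of the whole network, and put $f_0(\pi)=h^\sigma(\pi_{[l]})$. Its values have $O(2^H\log(dH))$ bits, which is polynomial in $n$. Define $h^0$ in the same way with $\Phi_0$ in place of $\Phi$. It does not depend on $\sigma$.

\paragraph{A good lottery.}
Draw an independent uniform bit $\beta_N$ for every non-leaf copy $N$, and take the path that crosses the children $N^{i,\sigma_{N,i}\oplus\beta_N}$ whenever it enters $N$. Copies off the path have value zero. At copies on the path, one argument of $\Phi$ is zero. So the path has $h^\sigma$-value at least $(1-\eta/2)^H\ge1/2$.

The choices along any nested chain of copies are independent and uniform. Hence the probability that a given edge is used does not depend on $\sigma$, and neither do its expected exposures. Set the quotas in (a), or in (b), to the values attained by this lottery. They do not depend on $\sigma$, and $OPT\ge1/2$. In (a) we have $\alpha_1+\alpha_2=\Gamma$.

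\paragraph{No algorithm finds a good lottery.}
A lottery that meets the quotas of (b) up to the factor $1-n^{-4}$ also meets those of (a) up to that factor. Any lottery that does the latter has $\E\Delta\le n^{-4}\Gamma\le1/H$. So it puts mass at most $1/H$ outside the path rankings. Every path has $h^0$-value $s_H$, where $s_0=1$ and $s_k=s_{k-1}-s_{k-1}^2/4$. Since $1/s_k\ge1/s_{k-1}+1/4$, we get $s_H\le4/H$. Thus such a lottery has $h^0$-value at most $5/H$.

Fix a set $S$, and evaluate every copy with $\Phi_0$. At each non-leaf copy, the difference of the two arguments is an average of $d$ independent symmetric terms in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\eta$ with probability at most $2e^{-\eta^2d/2}$. If this happens at no copy, then $h^\sigma(S)=h^0(S)$ by induction. Therefore
\[\Pr_\sigma[h^\sigma(S)\ne h^0(S)]\le\kappa:=2n\exp(-H^{c+1}/2).\]

Let $Q=\exp((\ln n)^c)$. Fix the random bits of the algorithm and run it on $h^0$. Its queries and its output $x$ do not depend on $\sigma$. With probability at least $1-Q\kappa$, the run on $h^\sigma$ is identical. By Markov's inequality, with probability at least $1-H\kappa$, the lottery $x$ puts mass at most $1/H$ on rankings where the two objectives differ. Since $\ln Q=o(H^{c+1})$, we have $(Q+H)\kappa=o(1)$.

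So, with probability $1-o(1)$, the output either misses a relaxed quota or has value at most $6/H$. The same then holds for some fixed $\sigma$. As $OPT\ge1/2$, it follows that $\rho\le12/H$. \qed

\subsection{Proof of Theorem \ref{thm:slack}}
We solve \textsc{FairMax} for a monotone $\ell(\pi)=\sum_iu(i,\pi(i))$, extended linearly to matrices. Let $\psi=\psi_{\emptyset,V}$ be as in (\ref{eq:psi}), now with the \emph{rows} as classes, and put $\eta=\gamma/4$. Enumerate the items in the first $\min\{K,n\}$ positions and the thresholds $\ell^*-k\eta$, for $0\le k\le\lceil n/\eta\rceil$. Apply Lemma~\ref{lem:cg} to the doubly stochastic matrices that agree with the enumerated positions and meet the threshold. Keep the $X$ with the largest estimate of $G(X)+\ell(X)$. As for (\ref{eq:frac}), with high probability every $O$ with $\ell(O)\ge\ell^*-n$ satisfies
\[G(X)+\ell(X)\ge(1-1/e)\varphi(O)+\ell(O)-\gamma.\]

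Independently, each item $i$ draws a position $j_i$ from its row and is active with probability $1-\delta$. Accept $i$ if it is active and, for every $l>K$, fewer than $l$ active items $i'<i$ have $j_{i'}\le l$. This count has mean at most $(1-\delta)l$. By (\ref{eq:tail}), given $j_i,\dots,j_n$, item $i$ is accepted with probability at least $(1-\delta)^2$.

Give each accepted item the deadline $j_i$, and the others $\infty$. At most $l$ deadlines are at most $l$. For $l\le K$ this follows from the enumeration. For $l>K$ it follows from the test passed by the largest such item. So Lemma~\ref{lem:dead} gives a ranking $\pi$ that meets the deadlines.

Let $R$ be the set of accepted pairs $(i,j_i)$. By monotonicity,
\[\varphi(\pi)+\ell(\pi)\ge\psi(R)+\sum_{(i,j)\in R}u(i,j).\]
The right side is a non-negative monotone submodular function of $R$. By Lemma~\ref{lem:thin}, its expectation is at least $(1-\delta)^2(G(X)+\ell(X))$. This gives a $((1-\delta)^2(1-1/e),(1-\delta)^2)$-solution, and Lemma~\ref{lem:red} with $\delta=\epsilon/4$ finishes the proof. \qed

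\subsection{Proof of Theorem \ref{thm:quasi}}
We follow \cite{CRSVZ} in searching for alternating cycles with the recursive greedy algorithm of \cite{CP}, and we carry the linear term through both steps. Identify a ranking with its set of pairs, so that $\psi=\psi_{\emptyset,V}$ agrees with $\varphi$. Write $\ell(\pi)=\sum_iu(i,\pi(i))$. Assume $n\ge3$, and put $b=\lceil\log_2n\rceil$ and $D=1+\lceil\log_bn\rceil$.

Given the current ranking $\pi$, let $\omega_k$ be the marginal value of $(k,\pi(k))$ over the pairs of $\pi$ with smaller items. In the complete digraph on $V$, the arc $(i,k)$ stands for the pair $(i,\pi(k))$ and has cost
\[c(i,k)=D\omega_k-(D+1)\bigl(u(i,\pi(k))-u(k,\pi(k))\bigr).\]
A simple cycle $C$ defines a new ranking. By submodularity, removing the old pairs of its items loses at most $\sum_{k\in C}\omega_k$, and adding the new pairs gains at least $\psi(C\mid\pi)$. So the potential $D\varphi+(D+1)\ell$ rises by at least $D\psi(C\mid\pi)-c(C)$, which we call the \emph{gain} of $C$.

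For vertices $s,t$, a set of pairs $R$ and $k\ge1$, we can find an $s$--$t$ walk $W$ with at most $b^{k-1}$ arcs such that
\begin{equation}\label{eq:rg}
k\psi(W\mid R)-c(W)\ge\psi(W^*\mid R)-c(W^*)
\end{equation}
for every $s$--$t$ walk $W^*$ with at most $b^{k-1}$ arcs. Costs count repeated arcs. For $k=1$ there is only one such walk.

For $k+1$, try all sequences of $b-1$ intermediate vertices. For each, find the $b$ parts in order by recursion, adding the earlier parts to $R$. Return the concatenation that maximizes $(k+1)\psi(W\mid R)-c(W)$. Some sequence cuts $W^*$ into parts of at most $b^{k-1}$ arcs, and summing (\ref{eq:rg}) over its parts gives
\[k\psi(W\mid R)-c(W)\ge\psi(W^*\mid R\cup W)-c(W^*).\]
Since $\psi(W^*\mid R\cup W)\ge\psi(W^*\mid R)-\psi(W\mid R)$, this proves (\ref{eq:rg}) for $k+1$. Level $D$ makes $n^{O(bD)}$ calls.

Start from a ranking that maximizes $\ell$. In each round, compute the level-$D$ walk from $s$ to $s$ with $R=\pi$, for every $s$. Split each walk into at most $b^{D-1}\le n^2$ simple cycles. If one has gain above $\gamma/n^3$, apply it, and otherwise stop. The potential can rise by at most $Dn$ in total, so there are at most $Dn^4/\gamma+1$ rounds.

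At the end, subadditivity and (\ref{eq:rg}) give $\psi(C\mid\pi)-c(C)\le\gamma/n$ for every simple cycle $C$. Any ranking $O$ is reached from $\pi$ by at most $n$ disjoint cycles. Summing over them,
\[\varphi(O)-\varphi(\pi)\le D\varphi(\pi)-(D+1)\bigl(\ell(O)-\ell(\pi)\bigr)+\gamma.\]
So $\pi$ is a $(1/(D+1),1)$-solution. As $D=O(\log n/\log\log n)$, Lemma~\ref{lem:red} finishes the proof. \qed

\begin{thebibliography}{99}
\bibitem{ANSS} Asadpour, A., Niazadeh, R., Saberi, A., Shameli, A.: Sequential submodular maximization and applications to ranking an assortment of products. Oper. Res. (2023). arXiv:2002.09458
\bibitem{Balas} Balas, E.: New classes of efficiently solvable generalized traveling salesman problems. Ann. Oper. Res. 86 (1999)
\bibitem{CCPV} Calinescu, G., Chekuri, C., P\'al, M., Vondr\'ak, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. 40(6) (2011)
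\bibitem{CV} Carr, R., Vempala, S.: Randomized metarounding. Random Struct. Algorithms 20(3) (2002)
\bibitem{CP} Chekuri, C., P\'al, M.: A recursive greedy algorithm for walks in directed graphs. In: FOCS (2005)
\bibitem{CRSVZ} Chekuri, C., Rohwedder, L., Singer, N., Vondr\'ak, J., Zenklusen, R.: Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696 (2026)
\bibitem{CVZ} Chekuri, C., Vondr\'ak, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. 43(6) (2014)
\bibitem{FMV} Feige, U., Mirrokni, V., Vondr\'ak, J.: Maximizing non-monotone submodular functions. SIAM J. Comput. 40(4) (2011)
\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{HKKSW} Halperin, E., Kortsarz, G., Krauthgamer, R., Srinivasan, A., Wang, N.: Integrality ratio for group Steiner trees and directed Steiner trees. SIAM J. Comput. 36(5) (2007)
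\bibitem{KRL} Kletti, T., Renders, J.-M., Loiseau, P.: Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. In: WSDM (2022). arXiv:2202.03237
\bibitem{NW} Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. 3(3) (1978)
\bibitem{Roh} Rohwedder, L.: Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212 (2026)
\bibitem{SJ} Singh, A., Joachims, T.: Fairness of exposure in rankings. In: KDD (2018). arXiv:1802.07281
\bibitem{Smith} Smith, W.E.: Various optimizers for single-stage production. Naval Res. Logist. Quart. 3 (1956)
\bibitem{SVW} Sviridenko, M., Vondr\'ak, J., Ward, J.: Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res. 42(4) (2017)
\bibitem{TY} Tang, S., Yuan, J.: Beyond submodularity: a unified framework of randomized set selection with group fairness constraints. arXiv:2304.06596 (2023)
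\bibitem{Von} Vondr\'ak, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. 42(1) (2013)
\bibitem{WJ} Wang, L., Joachims, T.: User fairness, item fairness, and diversity for rankings in two-sided markets. In: ICTIR (2021). arXiv:2010.01470
\end{thebibliography}
\end{document}
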